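# The First Hidden Layer of a Perceptron Network: A Sharp Estimate for Bounded Variation with Respect to Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kůrková estimated the size of each layer of a perceptron network with two hidden layers and an arbitrary sigmoidal activation function. We study how small the first layer can be when the second is unrestricted and the weights may depend on the approximated function. For continuous functions on the $n$-dimensional cube whose variation with respect to half-spaces is at most one, $N$ units in the first layer give uniform error $O(n\log N/N)$ with every sigmoidal function. For Heaviside units, $n\ge2$ and $N\ge n^3$, we prove that this order is optimal, whatever is computed from the outputs of the first layer. The proof also gives the optimal lower bound $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ for weak $\epsilon$-nets with respect to strips in the plane.*

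**Keywords**—Perceptron networks, Sigmoidal activation function, Uniform approximation, Lower bounds, Variation with respect to half-spaces, Weak epsilon-nets.

## 1. INTRODUCTION

Kůrková (1992) asked which features of a function govern the number of hidden units needed to approximate it, and how that number depends on the accuracy. Adapting Kolmogorov's construction, she answered in terms of the modulus of continuity, for two hidden layers and every sigmoidal activation function. For a function $f$ of $n$ variables and accuracy $\epsilon$, her first layer has $nm(m+1)$ units, where $m$ exceeds $n\|f\|/\epsilon$ and also depends on the modulus of continuity of $f$.

We show how far such an estimate of the first layer can be improved if the weights may depend on $f$ and the second layer is not counted. An estimate valid for all sigmoidal functions must cover the Heaviside function. In that case the first layer divides the cube into cells, and later layers cannot distinguish points of one cell. Restricting the network to a segment shows that, for nonconstant $f$, the error with $N$ units in the first layer is at least of order $1/N$ (see Kong, Chen, Langer, & Schmidt-Hieber, 2025).

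We replace the modulus of continuity by a kind of variation, which determines the error up to a factor of order $n\log N$. Our main result is that this whole factor is needed for $n\ge2$ and $N\ge n^3$. It is needed already for functions of bounded variation with respect to half-spaces, and additional layers do not help. In one variable there is no logarithm.

Section 2 contains definitions. Section 3 relates the problem to earlier work and states the results, which are proved in Section 4.

## 2. PRELIMINARIES

Let $I=[0,1]$. For a function on $I^n$, $\|f\|$ is the supremum norm. The letters $c,C$ denote positive absolute constants. A **sigmoidal function** is any $\sigma:\mathbb R\to I$ with limits $0$ at $-\infty$ and $1$ at $\infty$. Examples are the **Heaviside function** $\vartheta=1_{[0,\infty)}$ and the **ramp** $\varrho(s)=\min(1,\max(0,s))$.

For $f\in C(I^n)$, let $E_N^\sigma(f)$ be the infimum of the uniform errors of the networks
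$$\sum_j d_j\,\sigma\Big(u_j+\sum_{i=1}^N v_{ji}\,\sigma(\lambda_i(x))\Big),$$
where the $\lambda_i$ are affine and the outer sum has any finite length. Put
$$E_N(f)=\inf\|f-\Phi(\vartheta\circ\lambda_1,\dots,\vartheta\circ\lambda_N)\|,$$
with the infimum over all affine $\lambda_i$ and all $\Phi:\{0,1\}^N\to\mathbb R$. Thus $E_N(f)$ is a lower bound for every network that reads its input only through $N$ Heaviside units.

Let $\mathcal B_n$ be the set of continuous functions on $I^n$ that are uniform limits of functions $w_0+\sum_{i\ge1} w_i\,\vartheta\circ\lambda_i$ with $\sum_{i\ge1}|w_i|\le1$. These have **variation with respect to half-spaces** at most one, constants being disregarded (Barron, 1992; Kůrková, Kainen, & Kreinovich, 1997). Since $\varrho(s)=\int_0^1\vartheta(s-u)\,du$, every mean of functions $\varrho\circ\lambda$ belongs to $\mathcal B_n$.

The **crossing variation** $W(f)$ is the infimum of the numbers $a$ with the following property. For every $\eta>0$ there are finitely many affine $\lambda_i$ and weights $w_i\ge0$ with $\sum w_i\le a$ such that
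$$|f(x)-f(y)|\le\eta+\sum_i w_i\,|\vartheta(\lambda_i(x))-\vartheta(\lambda_i(y))|\qquad(x,y\in I^n).\tag{1}$$
Clearly $W(f)\le1$ on $\mathcal B_n$. Coordinate hyperplanes show that $W(f)\le n$ if $f$ is $1$-Lipschitz in the maximum metric.

We use the **$\epsilon$-net theorem** (Haussler & Welzl, 1987; Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). If a family of subsets of a finite probability space has Vapnik–Chervonenkis dimension at most $d$, where $d\ge1$, and $0<\epsilon\le1/2$, then some set of at most $Cd\epsilon^{-1}\log\epsilon^{-1}$ points meets every member of probability at least $\epsilon$.

A **strip** is the closed region between two parallel lines. A **weak $\epsilon$-net for strips** of a finite planar set is a set of arbitrary points of the plane that meets every strip containing at least a fraction $\epsilon$ of the given set.

## 3. MAIN RESULTS

With one hidden layer of $N$ Heaviside units, Barron (1992) obtained uniform error $O(\sqrt{n/N})$ on $\mathcal B_n$. For fixed $n$, Ma, Siegel, and Xu (2022) improved the order to $N^{-1/2-1/(2n)}$. In one variable, a theorem of Kahane says that a continuous $f$ satisfies $E_N(f)=O(1/N)$ exactly when it has bounded variation (see DeVore, 1998). Standard tools give the following counterpart in several variables.

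**THEOREM 1.** *For every $f\in C(I^n)$, every sigmoidal $\sigma$ and every $N\ge2$,*
$$E_N^\sigma(f)\le E_N^\vartheta(f)=E_N(f)\le C\,W(f)\,\frac{n\log N}{N}.$$
*Conversely, $W(f)\le2\liminf_{N\to\infty}NE_N(f)$.*

So $\vartheta$ is the worst sigmoidal function for the first layer. Others can be much better: if $\sigma$ is continuous and strictly increasing, $n$ units already separate all inputs. Our main theorem shows that the estimate cannot be improved as a statement about all $\sigma$.

**THEOREM 2.** *For all $n\ge2$ and $N\ge n^3$,*
$$c\,\frac{n\log N}{N}\le\sup_{f\in\mathcal B_n}E_N(f)\le C\,\frac{n\log N}{N}.$$
*The lower bound holds for an arithmetic mean of finitely many functions $\varrho\circ\lambda$, chosen for the given $n$ and $N$.*

**COROLLARY 1.** *Let $n\ge2$ and $a_N\to0$. Some $f\in\mathcal B_n$ satisfies $E_N(f)\ge a_N\log N/N$ for infinitely many $N$. In particular, $W(f)<\infty$ does not imply $E_N(f)=O(1/N)$.*

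These results rest on a geometric statement.

**THEOREM 3.** *For all $n\ge2$ and $N\ge n^3$ there is a finite nonempty list of affine functions on $\mathbb R^n$ with the following property. For any $N$ hyperplanes there is a segment $[p,q]\subset I^n$ that meets none of them, such that at least a fraction $cn\log N/N$ of the listed functions satisfy $\lambda(p)\le-1$ and $\lambda(q)\ge1$. Moreover, the listed functions are nondecreasing in the even-numbered variables, and $q$ is obtained from $p$ by increasing some of these variables.*

**COROLLARY 2.** *For every sufficiently small $\epsilon>0$ there is a finite planar set all of whose weak $\epsilon$-nets for strips have at least $c\,\epsilon^{-1}\log\epsilon^{-1}$ points.*

This order is optimal by the $\epsilon$-net theorem.

For nets that must be subsets of the given set, the logarithm is known to be necessary in several geometric settings. Pach and Tardos (2013) proved this for half-spaces in $\mathbb R^4$, and Kupavskii, Mustafa, and Pach (2016) added the dependence on the dimension. For lines in the plane it was proved by Hoshen and Samotij (2026), following Alon (2012), Balogh and Solymosi (2018), and Balogh and Samotij (2020).

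Such statements would only constrain a network that takes its hyperplanes from those defining $f$. A network with free weights corresponds to a weak net. The best earlier bound that we know for weak nets for lines, and hence for strips, has order $\epsilon^{-1}(\log\log\epsilon^{-1})^{1/10}$ (Balogh & Solymosi, 2018). The bounds of Bukh, Matoušek, and Nivasch (2011) use general convex sets and do not apply here.

## 4. MATHEMATICAL PROOFS

**Proof of Theorem 1.** Suppose that $\lambda_1,\dots,\lambda_N$ and $\Phi$ give error at most $e$. Call $(\vartheta(\lambda_i(x)))_i$ the pattern of $x$. On points with a common pattern, $f$ varies by at most $2e$.

If $\lambda_i(x)\lambda_i(y)\ge0$ for all $i$, the pattern is constant on the open segment from $x$ to $y$, so $|f(x)-f(y)|\le2e$. Fix $\eta>0$. By compactness there is $b>0$ such that, whenever $|f(x)-f(y)|\ge2e+\eta$, some $\lambda_i$ is at least $b$ at one of the two points and at most $-b$ at the other. For large $s$, the map $\Sigma(x)=(\sigma(s\lambda_i(x)))_i$ separates all such pairs by at least $1/2$ in the maximum metric. Hence the continuous function
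$$\Psi(u)=\inf_{y\in I^n}\big(f(y)+4\|f\|\,|u-\Sigma(y)|_\infty\big)$$
satisfies $f-2e-\eta\le\Psi\circ\Sigma\le f$.

By the Stone–Weierstrass theorem, $\Psi+e$ is a uniform limit on $I^N$ of linear combinations of exponentials of linear forms. For every sigmoidal $\sigma$, sums $\sum a_i\sigma(b_is+c_i)$ approximate each continuous function on a compact interval uniformly (Kůrková, 1992, Lemma 1). Thus $E_N^\sigma(f)\le E_N(f)$. The inequality $E_N(f)\le E_N^\vartheta(f)$ is immediate.

If the patterns of $x$ and $y$ differ in $r$ places, the segment $[x,y]$ splits into at most $r+1$ intervals of constant pattern. So $|f(x)-f(y)|\le2e(r+1)$, which is (1) with $w_i=\eta=2e$. This proves the converse estimate.

Finally, assume (1) and normalize the weights to a probability. By Sauer's lemma, $s\ge n+1$ affine functions produce at most $(\mathrm es/(n+1))^{n+1}$ patterns. The set of indices separating $x$ from $y$ is determined by two patterns, so these sets have Vapnik–Chervonenkis dimension at most $10(n+1)$. Put $\epsilon=Cn\log N/N$ with $C$ large. If $\epsilon\le1/2$, there is an $\epsilon$-net of at most $N$ indices, and $f$ varies by at most $\eta+\epsilon a$ on each cell that they define. If $\epsilon>1/2$, a constant approximant suffices. ∎

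The lower bound starts in the plane. A **frame** consists of a list $S$ of $V$ affine functions of one variable with slopes in $[0,1]$, an integer $k$, and numbers $0<\xi\le w\le1$. For $z=(x,y)$ put
$$R(z)=[x-\xi,x+\xi]\times[y-w,y+w].$$
Given a set $B$ of lines, call $z\in I^2$ **good** if no line of $B$ meets $R(z)$ and $|s(x)-y|\le w-\xi$ for at least $k$ members $s$ of $S$. Throughout, $t=1000$.

**LEMMA 1.** *For every $j\ge0$ there is a frame with $k=t^j$ and $V=V_j$ in which every set of at most $V_j/4$ lines leaves a good point. Here $V_0=1$ and $\log V_j\le Ct^j$.*

The idea is to place flattened copies of one frame along many random lines. A given set $B$ leaves good points in some of the copies, and we need a point that is good in $t$ copies at once. Lemma 4 will show that the good sets of different copies behave almost independently. Each step then multiplies $k$ by $t$, while $\log V$ remains $O(k)$.

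The use of a sparse sample to shorten a union bound comes from Conlon and Gowers (2016) and the container method (Balogh, Morris, & Samotij, 2015; Saxton & Thomason, 2015). Balogh and Solymosi (2018) applied that method to nets of random subsets of grids. Lemma 3 combines the $L^2$ argument of Córdoba (1977) with a covering device as in Katz and Tao (2001).

*Parameters.* Let $K$ be a large integer. Put
$$M_j=2^{Kt^j},\qquad P_j=M_j^{t^2},\qquad A_j=K^{2j^2},\qquad \tau_j=A_j^{-t-2},\qquad \eta_j=2^{-j-1}.$$
Starting from $\delta_0=1/2$ and $\beta_0=\gamma_0=1$, define
$$\delta_j=(1-\eta_j)\delta_{j-1},\qquad \beta_j=\frac{\eta_j\beta_{j-1}}4,\qquad \gamma_j=\frac{(\tau_j\gamma_{j-1})^t}{2A_j^t}.$$
Then $\delta_j\ge1/4$ and $\beta_j\ge16^{-j^2}$. As $K\to\infty$, uniformly in $j\ge1$,
$$A_j\beta_j\to\infty,\qquad A_j/\log P_j\to\infty,\qquad \log A_j/\log M_j\to0.\tag{2}$$
Also $\gamma_j\ge\gamma_{j-1}^tA_j^{-2t^2}$, so $t^{-j}\log_2(1/\gamma_j)\le4t^2\log_2K\sum_ii^2t^{-i}\le K$ for large $K$. Thus $\gamma_j\ge1/M_j$. All estimates below hold for one sufficiently large $K$, independent of $j$.

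We shall prove the following stronger form of Lemma 1 by induction.

$(*)_j$ *There is a frame with $k=t^j$, $Vw\le1$ and $\max(V,1/\xi)\le P_j^3$ that has the following property. If $|B|\le\delta_jV$, then for a set of $x\in I$ of measure at least $\beta_j$, the set of $y$ such that $(x,y)$ is good has measure at least $\gamma_j$.*

For $j=0$ take $S=\{1/2\}$, $w=1$ and $\xi=1/2$. Then $B$ is empty and every point is good.

Now fix $j\ge1$. Write $S,V,k,w,\xi,\delta,\beta,\gamma$ for the data of step $j-1$. Write $M,P,A,\tau,\eta$ and $\delta',\beta',\gamma'$ for the parameters with index $j$. Since $P=P_{j-1}^t$, we have $V,1/\xi\le P^{0.003}$. Put
$$U=\lceil4/\xi\rceil,\quad Q=2UP^2,\quad h=1/Q,\quad \rho=M^{-6},\quad \xi'=\tau h\xi/4,\quad w'=\tau hw-\xi'.$$
Then $P^{-3}\le\xi'\le w'$. Let $R'(z)$ be the rectangle defined by $\xi'$ and $w'$.

*Lines and grids.* Let $\mathcal L$ consist of the $PQ/2$ lines
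$$\ell(x)=\frac{a}{2P}\,x+bh,\qquad a,b\in\mathbb Z,\quad 0\le a<P,\quad 0\le b<Q/2.$$
The **band** of $\ell$ is $\{(x,y):x\in I,\ 0\le y-\ell(x)<h\}\subset I^2$. In the stretched coordinates $\bar x=UPx$, $\bar y=Qy$, the line is $\bar y=a\bar x+b$. For $0\le u<U$, **column** $u$ is the region $u/U\le x<(u+1)/U$.

For $\omega=(u,\theta_1,\theta_2)$ with $\theta_1,\theta_2\in[0,1)$, the **grid** of $\omega$ consists of the points
$$(\bar x,\bar y)=(uP+i+\theta_1,\ l+\theta_2),\qquad (i,l)\in Z=\{0,\dots,P-1\}\times\{0,\dots,Q-1\}.$$
We identify it with $Z$. For uniformly random $\omega$,
$$\int_{I^2}g=\frac1{PQ}\,\mathbb E_\omega\sum_{z\in Z}g(z).\tag{3}$$

The band of $\ell$ meets the grid in the $P$ points with
$$l=a(uP+i)+b-\lfloor\theta_2-a\theta_1\rfloor.$$
Denote this subset of $Z$ by $\ell$ as well. Two such sets share at most one point, and $y-\ell(x)$ is constant on $\ell$.

For functions on finite sets, $\|\cdot\|$ will be the Euclidean norm. Define $T:\mathbb R^Z\to\mathbb R^{\mathcal L}$ by $Tg(\ell)=\sum_{z\in\ell}g(z)$. As $\omega$ varies, at most $U(P+1)^P$ operators $T$ occur. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $T^*T$ with eigenvalues at least $P^{3/2}$. Then
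$$\|\Pi g\|\le P^{-3/4}\|Tg\|,\qquad \|T(g-\Pi g)\|\le P^{3/4}\|g\|.\tag{4}$$

A **sketch** consists of one of the operators $T$ and a list of at most $15\rho AQ$ items, each of one of two kinds:

- a line of $\mathcal L$, with a set of admissible positions in $\{2,\dots,t\}$;
- a set $\Delta\subset Z$, with weight $1$ or $V/\rho$, and possibly with a label in $\mathcal L$.

Each $\Delta$ is the intersection of $Z$ with a strip, except that one of them may be any set of the form $Z_0\times\{0,\dots,Q-1\}$.

A sketch defines a function $G'$ on $Z$ as follows. Consider the tuples $(\Delta,\ell_2,\dots,\ell_t)$ of listed items containing $z$ in which the lines are distinct, occupy admissible positions and differ from the label of $\Delta$. Each contributes $\rho^{1-t}$ times the weight of $\Delta$ to $G'(z)$. Call $\ell\in\mathcal L$ **exceptional** for the sketch if
$$|T(G'-\Pi G')(\ell)|>P^{3/4}\|G'\|\,(\rho|\mathcal L|)^{-1/2}.$$
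By (4), a sketch has at most $\rho|\mathcal L|$ exceptional lines.

**LEMMA 2.** *There is a set $L\subset\mathcal L$ of $m$ lines such that:*

*(a) every point lies in at most $A$ bands of $L$;*

*(b) distinct parallel lines of $L$ have $|b-b'|>P^{0.9}$;*

*(c) $tQ/(2\beta')\le m\le AQ$;*

*(d) for every sketch, at most $\rho A^3Q$ lines of $L$ are exceptional.*

*Proof.* Put $\mu=t/\beta'$, so that $\mu=o(A)$ by (2). Select each line independently with probability $2\mu/P$. We use Chernoff's bound in the form that a binomial variable with mean at most $s/6$ exceeds $s$ with probability at most $2^{-s}$.

A point lies in at most $P$ bands of $\mathcal L$, and $O(|\mathcal L|^2)$ different sets of bands arise in this way. So (a) fails with probability $O(|\mathcal L|^22^{-A})=o(1)$.

The one special set in a sketch has at most $2^P$ possible values. For every other item, the number of possibilities is at most a fixed power of $P$. Since $P\le\rho Q$, there are at most $\exp(C\rho AQ\log P)\le\exp(\rho A^2Q)$ sketches. For each, the expected number of selected exceptional lines is at most $\rho\mu Q$. So (d) fails with probability at most $\exp(\rho A^2Q)\,2^{-\rho A^3Q}=o(1)$.

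With probability $1-o(1)$, at least $3\mu Q/4$ lines are selected. Delete all lines belonging to pairs that violate (b). Their expected number is at most $4\mu^2P^{-0.1}Q=o(\mu Q)$, so with probability $1-o(1)$ at least $\mu Q/2$ lines remain. The upper bound in (c) follows from (a), because each band has area $h$. ∎

Fix such an $L$. By (a) and the Cauchy–Schwarz inequality,
$$\sum_{\ell\in L}Tg(\ell)^2\le AP\|g\|^2.\tag{5}$$

Let $B$ be any set of at most $mV$ lines. **Assign** a line of $B$ to $\ell\in L$ if it is the graph of a function within $hP^{0.8}$ of $\ell$ on $I$. Distinct members of $L$ have uniform distance at least $\min(hP^{0.9},1/(4P))>2hP^{0.8}$. So each line is assigned at most once.

**LEMMA 3.** *There is a list of at most $mV$ sets $\Delta$, called planks, each the intersection of $I^2$ with a strip and some labelled by a line of $L$, with the following properties.*

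*(a) If a line of $B$ meets $R'(z)$, where $z\in I^2$, then $z$ lies in a plank that is either unlabelled or labelled by the line to which this member of $B$ is assigned.*

*(b) The function $Y=\sum1_\Delta$ satisfies $\int Y\le16\tau A$ and $\int Y^2\le1$.*

*(c) All but at most $\rho Q$ planks are designated narrow. On every grid, a narrow plank $\Delta$ has at most $P^{1/2}$ points on each $\ell\in L$ other than its label. Moreover, each point of $\Delta$ shares a line of $\mathcal L$ with at most $P^{1.2}$ points of $\Delta$.*

*Proof.* Write each line of $B$ as $y=ax+b$ (flat) or $x=ay+b$ (steep), with $|a|\le1$. Treat the two types separately. Let $r_0$ be the power of two in $[w',2w')$. Cover the parameters $(a,b)$ by half-open dyadic squares of side at least $r_0$, so that the sum of the sides is minimal.

There are at most $mV$ squares, and their sides sum to at most $2w'mV\le2\tau A$. By minimality, the chosen squares of one type inside any dyadic square of side $r$ have total side at most $r$.

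To a square of side $r$ with lower left corner $(a_0,b_0)$ associate the plank
$$\{(x,y)\in I^2:|y-a_0x-b_0|\le4r\},$$
exchanging $x$ and $y$ in the steep case. Call it narrow if $r\le hP^{0.1}$. Label a narrow flat plank by $\ell\in L$ if its central line is within $\frac12hP^{0.8}$ of $\ell$ on $I$. All lines with parameters in its square are then assigned to $\ell$. A flat line meeting $R'(x,y)$ satisfies $|y-ax-b|\le2w'$, and similarly for a steep line. This proves (a).

A plank has area at most $8r$, which bounds $\int Y$. Fix a square of side $r$. Consider squares of the same type with sides $r'\le r$ whose planks meet its plank. Group them by the difference $\phi$ of the slopes, with $\phi\le r$ in group $0$ and $2^{i-1}r<\phi\le2^ir$ in group $i\ge1$.

In group $i$, each intersection has area $O(2^{-i}r')$. The intercepts differ by at most $8r+\phi$, so the group lies in $O(1)$ dyadic squares of side $2^ir$ and has total side $O(2^ir)$. There are $O(\log P)$ groups. Summing gives $\int Y^2\le C\tau A\log P\le1$.

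At most $QP^{-0.1}\le\rho Q$ planks are not narrow. If two grid points of a narrow steep plank share a line of $\mathcal L$, then
$$|x-x'|\le|y-y'|+8r\le\tfrac12|x-x'|+8r.$$
Hence $|x-x'|\le16r<1/(UP)$, and the points coincide. This proves (c) for steep planks.

A narrow flat plank has at most $P(8P^{0.1}+1)\le P^{1.2}$ grid points. Suppose that it meets the band of some $\ell\in L$ other than its label. At a common point, its central line is within $5hP^{0.1}$ of $\ell$. Their slopes therefore differ by at least $\frac14hP^{0.8}$. So the common points have abscissas in an interval of length $40P^{-0.7}$, and at most $1+40UP^{0.3}\le P^{1/2}$ of them lie on a grid. ∎

Now suppose that in each column $u$ some lines $\ell\in L$ are declared **active**. Suppose also that each active pair is given an arbitrary measurable set $O_{\ell u}\subset[0,1)$ of measure $\gamma$. In a column where $\ell$ is active, let $g_\ell$ be the indicator of
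$$\{(x,y):(y-\ell(x))/(\tau h)\in O_{\ell u}\},$$
and let $\bar g_\ell$ be $\tau\gamma$ times the indicator of the band of $\ell$. In other columns both functions vanish.

Put $F=\sum g_{\ell_1}\cdots g_{\ell_t}$, summing over ordered tuples of distinct lines of $L$. For a set $\Delta$, possibly labelled, let $F_\Delta$ be $1_\Delta$ times the same sum restricted to tuples that omit the label. Define $\bar F$ and $\bar F_\Delta$ in the same way from the $\bar g_\ell$.

**LEMMA 4.** *Let $\Delta$ run either over the planks of Lemma 3, or over a single unlabelled set $X\times I$ with $X$ measurable. Then*
$$\Big|\sum_\Delta\int(F_\Delta-\bar F_\Delta)\Big|\le M^{-2}.$$

*Proof.* In both cases $Y=\sum1_\Delta$ is integer-valued and $\int Y^2\le1$. The set $X\times I$ is treated as not narrow.

*Step 1: reduction to a grid.* Telescoping writes the difference as a sum of $t$ terms, each with one factor $g_\ell-\bar g_\ell$. By symmetry we may put that factor first. Fix one term and one grid.

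The function $g_\ell-\bar g_\ell$ has a constant value $\varphi(\ell)\in[-1,1]$ on $\ell$ and vanishes elsewhere on the grid. Set $\varphi=0$ outside $L$. Up to a constant $1$ or $\tau\gamma$, the factor in position $i\ge2$ is $1_\ell$ for $\ell$ in some set $L_i\subset L$, and is zero for other $\ell$.

A **chain** is a tuple $\chi=(\Delta,\ell_2,\dots,\ell_t)$ whose members have a common grid point, where the $\ell_i\in L_i$ are distinct and differ from the label of $\Delta$. The common point $z_\chi$ is unique. Let $G(z)$ count the chains at $z$, so that $G\le A^{t-1}Y$.

For $\ell\in L$, let $D(\ell)$ count the chains with $z_\chi\in\ell$ in which $\ell$ is neither a member nor the label. Then $0\le D\le TG$. By (3), it suffices to prove
$$\mathbb E_\omega\Big|\sum_{\ell\in L}\varphi(\ell)D(\ell)\Big|\le PQM^{-2}/t.\tag{6}$$

*Step 2: choice of a sketch.* Independently retain each line of $L$ with probability $\rho$ and each narrow plank with probability $\rho/V$. Retain all other sets $\Delta$. The expected number of retained objects is at most $3\rho AQ$.

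Let $J_\chi$ be the indicator that all members of $\chi$ are retained, divided by the probability of this event. Then $\mathbb EJ_\chi=1$ and
$$0\le J_\chi\le\kappa:=V\rho^{-t}\le P^{0.009}.$$
So $\mathbb EJ_\chi J_{\chi'}\le\kappa$. The two variables are independent unless the chains share a line or a narrow plank. Define $G'$ and $D'$ like $G$ and $D$, counting each chain with weight $J_\chi$. Then $\mathbb E\|G'\|^2\le\kappa\|G\|^2$.

Two chains counted in $D(\ell)$ that share a line have the same point. By Lemma 3(c), a chain counted in $D(\ell)$ shares a narrow plank with at most $P^{1/2}A^{t-1}$ such chains. Using $\sum_zY\le\|Y\|^2$, we get
$$\mathbb E\sum_{\ell\in L}(D'-D)^2\le\kappa\Big(A\|G\|^2+P^{1/2}A^t\sum_zG\Big)\le2\kappa A^{2t}P^{1/2}\|Y\|^2.$$

To estimate $\mathbb E\|T(G'-G)\|^2$, count dependent pairs of chains together with a line of $\mathcal L$ through both their points.

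- Pairs with the same point contribute at most $P\|G\|^2$.
- Pairs with different points and a shared line contribute at most $AP\|G\|^2$, by (5).
- The remaining pairs share a narrow plank, and contribute at most $P^{1.2}A^{t-1}\sum_zG$ by Lemma 3(c).

Hence $\mathbb E\|T(G'-G)\|^2\le3\kappa A^{2t}P^{1.2}\|Y\|^2$.

By Markov's inequality, there is an outcome in which each of these four random quantities is at most five times its bound. The retained objects then form a sketch whose function is $G'$. Since $15\kappa A^{2t}\le P^{0.01}$,
$$\|G'\|\le P^{0.005}\|Y\|,\qquad \|D'-D\|\le P^{0.255}\|Y\|,\qquad \|T(G'-G)\|\le P^{0.605}\|Y\|.$$
By (4), $\|\Pi G'\|\le\|G\|+\|\Pi(G'-G)\|\le A^t\|Y\|$.

*Step 3: replacing $D$ by $v=T\Pi G'$.* Let $L^*\subset L$ consist of the exceptional lines, the retained lines and the labels of retained planks. By Lemma 2(d), $|L^*|\le2\rho A^3Q$.

For $\ell\in L\setminus L^*$ we have $D'(\ell)=TG'(\ell)$, because no retained chain has $\ell$ as a member or label. Therefore
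$$\sum_{L\setminus L^*}|D-v|\le\sqrt m\,\|D-D'\|+mP^{3/4}\|G'\|(\rho PQ/2)^{-1/2}\le P^{-0.2}\sqrt{PQ}\,\|Y\|.$$
By (5),
$$\sum_{L^*}|D-v|\le\sqrt{|L^*|AP}\,\big(\|G\|+\|\Pi G'\|\big)\le3A^{t+2}M^{-3}\sqrt{PQ}\,\|Y\|.$$
Finally, $\sum\varphi v=\langle\Pi T^*\varphi,\Pi G'\rangle$. Applying (4), we obtain on every grid
$$\Big|\sum_{L}\varphi D\Big|\le A^tP^{-3/4}\|TT^*\varphi\|\,\|Y\|+\big(P^{-0.2}+3A^{t+2}M^{-3}\big)\sqrt{PQ}\,\|Y\|.\tag{7}$$

*Step 4: averaging over grids.* We claim that
$$\mathbb E_\omega\|TT^*\varphi\|^2\le P^{2.2}Q.\tag{8}$$
Fix the column and use stretched coordinates, also for the lines. For an active $\ell$ we have $g_\ell-\bar g_\ell=\phi_\ell(\bar y-\ell(\bar x))$, where $\phi_\ell$ vanishes outside $[0,1)$, $|\phi_\ell|\le1$ and $\int\phi_\ell=0$. The function $T^*\varphi$ is the restriction of $H=\sum_\ell(g_\ell-\bar g_\ell)$ to the grid.

Extend the sum over $\mathcal L$ to all integer intercepts and expand the squares. This bounds the mean of $\|TT^*\varphi\|^2$ over $\theta_1,\theta_2$ by
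$$\sum_{0\le a<P}\ \sum_{|\nu|<P}\int_{\Lambda_\nu}\int_{\mathbb R}H(\bar x,\bar y)\,H(\bar x+\nu,\bar y+a\nu)\,d\bar y\,d\bar x.$$
Here $\Lambda_\nu$ is the interval on which both $\bar x$ and $\bar x+\nu$ belong to the column. Its endpoints are integers.

Two active lines $\ell_1,\ell_2$, with parameters $(a_1,b_1)$ and $(a_2,b_2)$, contribute
$$\int_{\Lambda_\nu}\psi\big(\ell_1(\bar x)+a\nu-\ell_2(\bar x+\nu)\big)\,d\bar x,\qquad \psi(s)=\int\phi_{\ell_1}(y)\phi_{\ell_2}(y+s)\,dy.$$
Both $\psi$ and its primitive $\int_{-\infty}^s\psi$ are bounded by $1$ in absolute value and vanish for $|s|\ge1$.

If $a_1\ne a_2$, the contribution is thus at most the number of endpoints $\bar x$ of $\Lambda_\nu$ with $\ell_2(\bar x+\nu)=\ell_1(\bar x)+a\nu$. By Lemma 2(a), these contributions total at most $4AP^2m$.

If $a_1=a_2$, the contribution is at most $P$, and it vanishes unless $(a-a_1)\nu=b_2-b_1$. Fix $\ell_1$. For $\ell_2=\ell_1$ this equation has at most $3P$ solutions $(a,\nu)$. By Lemma 2(b), at most $2P^{1.1}$ other parallel lines have $|b_2-b_1|<P^2$. Each gives at most $P^{0.01}$ solutions, because a positive integer $s$ has $s^{o(1)}$ divisors. Since $m\le AQ$, (8) follows.

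By (3), $\mathbb E_\omega\|Y\|^2\le PQ$. So (7), (8) and the Cauchy–Schwarz inequality bound the left side of (6) by
$$PQ\big(A^tP^{-0.15}+P^{-0.2}+3A^{t+2}M^{-3}\big).$$
By (2), this proves (6). ∎

**Proof of Lemma 1.** Define the new frame by
$$S'=\{\ell+\tau hs:\ell\in L,\ s\in S\},\qquad V'=mV,\qquad k'=tk,$$
with $w',\xi'$ as above. Its slopes lie in $[0,1]$. Also $V'\le P^3$ and $V'w'\le\tau A\le1$.

Let $|B|\le\delta'V'$. Let $B_\ell$ be the image of the lines assigned to $\ell$ under
$$\Theta_\ell(x,y)=\big(x,(y-\ell(x))/(\tau h)\big).$$
Since $\sum|B_\ell|\le(1-\eta)\delta mV$, at least $\eta m$ lines have $|B_\ell|\le\delta V$. Apply $(*)_{j-1}$ to each of them. In at least $\beta U$ columns $u$ there are an abscissa $x_{\ell u}$ and a set $O_{\ell u}$ of measure $\gamma$ such that every point of $\{x_{\ell u}\}\times O_{\ell u}$ is good for $B_\ell$ in the old frame. Declare these pairs active.

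Suppose that $g_\ell(z)=1$, where $z=(x,y)$ lies in column $u$. Write $\Theta_\ell(z)=(x,y_0)$. Since $|x-x_{\ell u}|\le\xi/4$, at least $k$ members $s$ of $S$ satisfy
$$|\ell(x)+\tau hs(x)-y|\le\tau h(w-3\xi/4)\le w'-\xi'.$$
Moreover $\Theta_\ell(R'(z))\subset R(x_{\ell u},y_0)$, since $w'+\xi'=\tau hw$. So no line assigned to $\ell$ meets $R'(z)$.

Take the planks of Lemma 3. If $F(z)>\sum F_\Delta(z)$, some tuple is counted in $F(z)$ and in no $F_\Delta(z)$. Every plank containing $z$ is then labelled by a member of this tuple. By Lemma 3(a) and the preceding paragraph, $z$ is good for $B$ in the new frame. As $F\le A^t$,
$$1_{\mathrm{good}}\ge A^{-t}\Big(F-\sum F_\Delta\Big).\tag{9}$$

There are at least $\eta\beta mU=4\beta'mU$ active pairs. So at least a fraction $2\beta'$ of the columns have at least $2\beta'm\ge tQ$ active lines. Let $x$ lie in such a column, and let $r(y)$ be the number of active bands containing $(x,y)$. Then $\int r\,dy\ge t$. With $\Gamma=(\tau\gamma)^t\ge1/M$,
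$$\int\bar F\,dy=\Gamma\int r(r-1)\cdots(r-t+1)\,dy\ge\Gamma\int(r-t+1)\,dy\ge\Gamma.$$

Put
$$e(x)=\int\sum F_\Delta\,dy+\Big|\int(F-\bar F)\,dy\Big|.$$
By Lemma 3(b), $\int\sum\bar F_\Delta\le\Gamma A^t\int Y\le16\Gamma/A$. Apply Lemma 4 to the planks, and to the two sets of $x$ on which $\int(F-\bar F)\,dy$ is positive and negative. Together with (2), this gives
$$\int e\,dx\le16\Gamma/A+3M^{-2}\le\beta'\Gamma/2.$$

Hence $e\le\Gamma/2$ outside a set of measure at most $\beta'$. By (9), for a set of $x$ of measure at least $\beta'$, the good ordinates have measure at least $\Gamma/(2A^t)=\gamma'$. This proves $(*)_j$. Lemma 1 follows, because $\delta_j\ge1/4$ and $\log P_j^3\le Ct^j$. ∎

**Proof of Theorem 3.** Put $d=\lfloor n/2\rfloor$ and regard $\mathbb R^{2d}$ as a product of $d$ planes, called blocks. If $n$ is odd, the listed functions will not depend on the last variable. We then restrict the given hyperplanes to a slice $x_n=\mathrm{const}$ contained in none of them. So we may work in $\mathbb R^{2d}$.

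Since $V_j\ge t^j$, there is a largest $j$ with $V=V_j\le N^{1/6}$. Take the corresponding frame. As $V_{j+1}>N^{1/6}$, we have $k\ge c\log N$. Redefine $m=\lceil32N/(dV)\rceil$. Since $dV\le\sqrt N/2$,
$$64\sqrt N\le m\le33N/(dV).$$

Choose points $p_{il}\in(0,1)^2$, for $i\le d$ and $l\le m$, with algebraically independent coordinates. For a small $\varsigma>0$, let the $l$-th cell of block $i$ be $p_{il}+\varsigma[-1,2]^2$, with local coordinates $(x,y)\in[-1,2]^2$. For every cell and every $s\in S$, list the affine function $2(y-s(x))/\xi$ of these coordinates. The list has $dmV$ members.

Write a hyperplane as $\sum v_i\cdot z_i=b$ with $\max|v_i|=1$. Say that it has type $i$ if $|v_{i'}|\le\zeta$ for all $i'\ne i$. Call it mixed if it has no type. We choose first $\zeta$ and then $\varsigma$ so small that $3d\zeta<\min(\xi/2,1/(4N))$ and the following hold.

(i) Within $I^{2d}$, a hyperplane of type $i$ has its $i$-th component in at most two cells of that block. This can be ensured because no three points $p_{il}$ are collinear.

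(ii) If $|v_i|,|v_{i'}|\ge\zeta$ with $i\ne i'$, and cells in all other blocks are fixed, then the hyperplane meets the product of cells for at most $16$ choices of cells in blocks $i$ and $i'$.

Indeed, if (ii) failed for arbitrarily small $\varsigma$, a limit would give an equation $v\cdot p_{il}+v'\cdot p_{i'l'}=b$ with $v,v'\ne0$ and $17$ solutions $(l,l')$. Each value of $l$ or $l'$ occurs at most twice. So five solutions have distinct first indices and distinct second indices. The corresponding five points of $\mathbb R^4$ are affinely independent, a contradiction.

Now let $N$ hyperplanes be given. Charge each hyperplane of type $i$ to the cells in (i). At least $d/2$ blocks receive at most $4N/d$ charges; call them light. In a light block, at least half of the cells receive at most $8N/(dm)\le V/4$ charges.

Choose one of these cells uniformly in each light block, and any cell uniformly in each other block, all independently. By (ii), a mixed hyperplane meets their product with probability at most $64/m^2<1/N$. Fix a product of cells that no mixed hyperplane meets.

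In local coordinates, a hyperplane of type $i$ that meets this product has an equation $\sum v_{i'}\cdot z_{i'}=b'$. Call the line $v_i\cdot z_i=b'$ its trace. Each point of the product on the hyperplane has its $i$-th component within $3d\zeta$ of the trace.

In a light block, Lemma 1 gives a point $(x,y)$ that is good for the traces. Let the components of $p$ and $q$ in this block be
$$(x,\ y-w+\xi/2)\qquad\text{and}\qquad(x,\ y+w-\xi/2).$$
The segment between them has distance at least $\xi/2$ from every trace. In any other block, give $p$ and $q$ a common component in $I^2$ at distance at least $1/(4N)$ from every trace. Such a point exists by comparison of areas.

The segment $[p,q]$ meets none of the hyperplanes. In each light block, at least $k$ listed functions satisfy $\lambda(p)\le-1$ and $\lambda(q)\ge1$. Their fraction of the list is at least
$$\frac{dk/2}{dmV}\ge\frac{dk}{66N}\ge c\,\frac{n\log N}{N}.$$
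The monotonicity assertions hold by construction. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1. Let $f_N$ be the mean of $\varrho\circ\lambda$ over the list in Theorem 3. Given $N$ Heaviside units, take the segment $[p,q]$ provided for their hyperplanes. The units have the same outputs at $p$ and $q$. No term of $f_N$ decreases from $p$ to $q$, and a fraction $cn\log N/N$ of the terms increase by $1$. So the error at one endpoint is at least $cn\log N/(2N)$. ∎

**Proof of Corollary 1.** With $c$ from Theorem 3, choose increasing $N_i\ge n^3$ such that $a_{N_i}\le c2^{-i}$. Put $f=\sum_{i\ge1}2^{-i}f_{N_i}\in\mathcal B_n$. Every summand is nondecreasing in the even-numbered variables. The preceding argument therefore gives $E_{N_i}(f)\ge2^{-i}cn\log N_i/(2N_i)\ge a_{N_i}\log N_i/N_i$. ∎

**Proof of Corollary 2.** Use Theorem 3 with $n=2$, so that the segments are vertical. The zero lines of the listed functions are nonvertical. A sufficiently small perturbation makes them distinct and preserves all the required crossings.

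Represent a line $y=ax+b$ by the point $(a,b)$. The lines meeting a vertical segment then form a strip. Hence any $N$ points miss a strip containing a fraction $c\log N/N$ of the points that represent the list. Take $N=\lfloor c'\epsilon^{-1}\log\epsilon^{-1}\rfloor$ with $c'$ sufficiently small. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\vartheta$, $\varrho$ | Heaviside function, ramp |
| $E_N^\sigma(f)$ | least error of two hidden layers of $\sigma$-units, with $N$ units in the first |
| $E_N(f)$ | least error of arbitrary functions of $N$ Heaviside units |
| $\mathcal B_n$ | continuous functions with variation at most one with respect to half-spaces |
| $W(f)$ | crossing variation |
| $S,V,k,w,\xi$ | data of a frame |
| $\mathcal L$, $L$ | all lattice lines, selected lattice lines |
| $T$, $\Pi$ | summation along lines, projection onto its large singular values |
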